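\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}

\title{How the Complexity of the Bias Determines the Anytime-Valid Gain from Augmenting a Randomized Trial with Real-World Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a continuously monitored randomized trial augmented with real-world data. A confidence sequence for the trial's average treatment effect must cover with probability $1-\alpha$ whatever the bias of the external data. How short can it be when the bias lies in a given class? We assume i.i.d.\ observations, bounded outcomes, and known randomization and sampling fractions. The class is an arbitrary set of values for the coefficients of a finite-dimensional projection of the bias function. With $L=\log(1/\alpha)$ and $\Lambda=\log\log t$, the answer to first order is the squared radius
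\[
\frac2t\max\Big\{V_0(L+\Lambda),\ \sup_v\,v\,(L+\log N_t(v))\Big\}.
\]
Here $V_0$ is the variance when the coefficients are known, and $N_t(v)$ counts the dyadic scales that the class occupies in directions costing variance at least $v$. Our procedure gives every hypothesized bias its own error-spending schedule. Its coverage is nonasymptotic. It attains the displayed radius under nonsingular covariance and nuisance rates polynomially faster than $n^{-1/4}$, for $L$ at most a small power of $t$. A matching minimax lower bound, over the class and over times up to a horizon, holds locally around every nondegenerate distribution whose bias equals its projection. The formula gives a necessary and sufficient condition for any first-order gain. It shows that classes of positive Lebesgue measure give none, and that uncountable classes realize every constant between the oracle and trial-only variances. The construction also turns adaptive TMLE into a procedure that is valid for every bias.
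\end{abstract}

\section{Introduction}
Regulators increasingly consider real-world data (RWD) as a supplement to randomized controlled trials (RCTs), in the hope of reaching conclusions with fewer randomized patients. They also require error control that does not depend on the external data being unbiased. The two demands conflict. An external bias of the order of the standard error cannot be reliably detected, yet it is large enough to spoil a test.

Van der Laan, Qiu, Tarp and van der Laan \cite{atmle} address this with adaptive targeted maximum likelihood estimation (A-TMLE), which learns a working model for the bias and corrects for it. Their thesis is that the gain is governed by the complexity of the bias and not by its magnitude. Their guarantees hold at a fixed distribution, under a condition on how well the working model approximates an oracle model. They leave open how large a gain to expect and which conditions permit it.

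We answer these questions, to first order, for a trial that may be stopped at any time and whose error rate must be controlled for every bias. Continuous monitoring changes the problem. Error probability must be spread over time, which adds $\Lambda=\log\log t$ to the usual $L=\log(1/\alpha)$. But a fixed discrepancy of size $b$ is both harmful and hard to detect only near the time $b^{-2}$. A confidence sequence tests each hypothesized bias separately, so each bias can be given a schedule that spends its error at its own difficult times. The cost of protection then depends on how many difficult times there are.

We show that this count determines the optimal radius. For an arbitrary set $\cB$ of bias coefficients we define a bound $\cE_t(\cB)$, the maximum displayed in the abstract. We construct a confidence sequence that is valid for every bias (Theorem \ref{thm:valid}). When the coefficients lie in $\cB$, it has radius $\sqrt{2\cE_t/t}$ under nondegeneracy and nuisance rate conditions (Theorem \ref{thm:upper}). Locally around a nondegenerate distribution whose bias equals its projection, no valid procedure improves on this uniformly over the class and over time (Theorem \ref{thm:lower}). If the covariates take finitely many values, the rate conditions hold automatically.

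Let $V$ denote the trial-only variance. Some values of the bound, up to $o(L+\Lambda)$, are as follows.
\begin{center}
\begin{tabular}{ll}
\toprule
Class of bias coefficients & $\cE_t$\\ \midrule
Affine model with oracle variance $V_\cT$ & $\max\{V_\cT(L+\Lambda),\ VL\}$\\
Worst list of $M$ candidate values & $\max\{V_0(L+\Lambda),\ V(L+\min(\log M,\Lambda))\}$\\
Cantor set occupying $(\log t)^\kappa$ scales in the worst direction & $\max\{V_0(L+\Lambda),\ V(L+\kappa\Lambda)\}$\\
Fixed set of positive measure, however small & $V(L+\Lambda)$\\
\bottomrule
\end{tabular}
\end{center}
The trial always pays for the significance level, since $\cE_t\ge VL$. The RWD can pay for the monitoring, to an extent set by the complexity of the class. Translating the class leaves the count unchanged, while a fixed bound on the magnitude of the bias gives nothing. In this sense the thesis of \cite{atmle} is true, with uniform error control.

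\subsection{Related work}
A-TMLE is an instance of adaptive debiased machine learning \cite{adml}. Like other super-efficient estimators, it does not have uniformly valid Wald intervals \cite{leeb}. Karim \cite{karim} studies its finite-sample gain by simulation and through a variance identity. At a fixed sample size, strict type I error control typically rules out power gains from borrowing \cite{kopp}, and confidence intervals cannot adapt in rate to an unknown bias \cite{chen}. One response is to assume a bound on the bias \cite{ak,power}. Another is to minimize a worst-case regret in mean squared error \cite{functional}. We assume nothing about the bias for validity and use the class only to measure performance.

Confidence sequences go back to Robbins and coauthors \cite{robbins}; see \cite{howard} for nonparametric versions. Asymptotic confidence sequences for treatment effects appear in \cite{ws}, and with observational data in \cite{kawato}. Prior information on the error of a predictor is used in \cite{kilian}. Farrell \cite{farrell} showed that the iterated logarithm is unavoidable. Agrawal, Ram and Ramdas \cite{arr} treat general composite nulls. They obtain the sharp constant as $\alpha\to0$ for a fixed alternative, and the correct order for fixed $\alpha$ and vanishing separation. For our problem we obtain the constant in the latter regime and jointly with $\alpha\to0$. It depends on the geometry of the class of alternatives, and not only on their divergence from the null.

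Several ingredients are borrowed. We use mixture martingales \cite{robbins} in betting form \cite{betting}, and error spending \cite{lan}. Letting the test depend on the hypothesized value is Pratt's idea \cite{pratt}; see also \cite{yu}. Our lower bound uses Farrell's device of changing measure on nearly disjoint time intervals. Counts of occupied scales also arise in best-arm identification \cite{gap}.

\subsection{Organization of the article}
Section \ref{sec:problem} states the problem and Section \ref{sec:bound} defines the bound. Section \ref{sec:construct} constructs the confidence sequence and proves its validity. Section \ref{sec:theory} proves the upper and lower bounds. Section \ref{sec:classes} treats particular classes and A-TMLE, and Section \ref{sec:discussion} discusses limitations. Lemmas are proved in Appendix A.

\section{The Inference Problem}\label{sec:problem}
\subsection{Statistical model and target estimand}
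We observe a stream of i.i.d.\ copies of $O=(S,W,A,Y)$. Here $S=1$ marks a trial patient, $W$ is a vector of covariates, $A\in\{0,1\}$ is the treatment, and $Y\in[0,1]$ is the outcome. Time $t$ counts trial and external patients together. The model $\cM$ consists of all $P$ satisfying:
\begin{itemize}
\item[\textbf{A1}] $P(S=1)=p$ for a known $p\in(0,1)$;
\item[\textbf{A2}] $P(A=a\mid S=1,W)=g(a\mid W)$ for a known function $g\ge g_{\min}>0$.
\end{itemize}
The law of the external data is unrestricted. With $Q_P(S,W,A)=E_P(Y\mid S,W,A)$, the target is the average treatment effect in the trial population, called $\Psi_2$ in \cite{atmle}:
\[
\Psi(P)=E_P[Q_P(1,W,1)-Q_P(1,W,0)\mid S=1].
\]
A sequence of intervals $C_t$, each computed from the first $t$ observations, is \emph{valid} if
\[
P\{\Psi(P)\in C_t\text{ for all }t\}\ge1-\alpha\qquad\text{for every }P\in\cM .
\]

\subsection{Bias coefficients and influence functions}
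The bias function is $\tau_{S,P}(W,A)=Q_P(1,W,A)-Q_P(0,W,A)$. Let $\Pi_P=P(S=1\mid W,A)$ and $\bar Q_P=E_P(Y\mid W,A)$. Fix a bounded dictionary $\phi(W,A)\in\RR^d$ and put
\[
I_P=E_P[(S-\Pi_P)^2\phi\phi^\top],\qquad \beta_P=I_P^{-1}E_P[\phi\,(S-\Pi_P)(Y-\bar Q_P)],
\]
whenever $I_P$ is nonsingular. As in \cite{atmle}, $\phi^\top\beta_P$ is the projection of $\tau_{S,P}$ with weights $\Pi_P(1-\Pi_P)$. The influence functions of $\Psi$ and $\beta$ are
\begin{align*}
D_{\Psi,P}&=\frac Sp\Big\{Q_P(1,W,1)-Q_P(1,W,0)-\Psi(P)+\frac{2A-1}{g(A\mid W)}(Y-Q_P)\Big\},\\
D_{\beta,P}&=I_P^{-1}\phi\,(S-\Pi_P)\{Y-\bar Q_P-(S-\Pi_P)\phi^\top\beta_P\}.
\end{align*}
Let $\Sigma_P$ be the covariance matrix of $D_P=(D_{\Psi,P},D_{\beta,P})$. We call $P$ \emph{nondegenerate} if $I_P$ and $\Sigma_P$ are nonsingular. We say that $P$ is \emph{in the span} if $Q_P=\bar Q_P+(S-\Pi_P)\phi^\top\beta_P$ almost surely, that is, if the bias equals its projection.

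Given any nonempty $\cB\subset\RR^d$, we seek a valid sequence that is as concentrated as possible around $\Psi(P)$ when $\beta_P\in\cB$. Throughout,
\[
L=\log(1/\alpha),\qquad \Lambda=\log\log t,\qquad \ell=L+\Lambda,\qquad \delta=\sqrt{\ell/t}.
\]

\section{The Scale Count of a Bias Class and the Resulting Efficiency Bound}\label{sec:bound}
Fix a positive definite $(1+d)\times(1+d)$ matrix $\Sigma$, partitioned after its first coordinate. Write $\|\theta\|^2=\theta^\top\Sigma^{-1}\theta$, and let $|\cdot|$ be the Euclidean norm. Put
\[
V=\Sigma_{11},\qquad \gamma=\Sigma_{22}^{-1}\Sigma_{21},\qquad V_0=V-\Sigma_{12}\gamma,\qquad
V(h)=V_0+\frac{(\gamma^\top h)^2}{h^\top\Sigma_{22}^{-1}h}\quad(h\ne0).
\]
For $\Sigma=\Sigma_P$, the quantity $V$ is the trial-only variance and $V_0$ is the variance when $\beta_P$ is known. The quantity $V(h)$ is the variance when $\beta_P$ is known up to a multiple of $h$.

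\begin{lemma}\label{lem:dir}
For $a\in\RR$ and $h\in\RR^d$,
\[
\|(a,h)\|^2=(a-\gamma^\top h)^2/V_0+h^\top\Sigma_{22}^{-1}h .
\]
For $h\neq0$ we have $a^2\le V(h)\|(a,h)\|^2$, and $\max_hV(h)=V$. If $V(h)>V_0$, equality holds at some $a=a(h)$. For each $\eta>0$, the ratio $|a(h)|/|h|$ is bounded away from $0$ and $\infty$ on $\{V(h)\ge V_0+\eta\}$.
\end{lemma}

Let $z\in\RR^d$ and let $H\subset\RR^d\setminus\{0\}$ be a cone. We say that scale $k\ge1$ is \emph{occupied for $(z,H)$} if some $\beta\in\cB$ satisfies
\[
\beta-z\in H\qquad\text{and}\qquad 2^{-k}<|\beta-z|<2^{2-k}.
\]
Let $n_k(z,H)$ be the number of occupied scales among $1,\dots,k$. For $t\ge16$ and $v\in[V_0,V]$, define the \emph{scale count} and the efficiency bound by
\begin{align}
N_t(v)&=\max_{z\in\RR^d}\ n_{\lfloor\log_4t\rfloor}\big(z,\{h\ne0:V(h)\ge v\}\big),\nonumber\\
\cE_t=\cE_t(\cB)&=\max\Big\{V_0\,\ell,\ \sup_{V_0\le v\le V}v\,\big(L+\log N_t(v)\big)\Big\}.\label{eq:bound}
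\end{align}
The point $z$ plays the role of a bias under the null hypothesis, and it need not belong to $\cB$. We can always place $z$ at unit distance from a point of $\cB$ in a direction maximizing $V(h)$. Hence $1\le N_t(v)\le\log t$, and
\[
\max\{V_0\ell,\ VL\}\le\cE_t\le V\ell .
\]
Also $\cE_t$ is nondecreasing in $t$.

\section{Ingredients for Constructing the Confidence Sequence: Pseudo-Outcomes, Bias-Specific Spending and Test Martingales}\label{sec:construct}
\subsection{Pseudo-outcomes}
Nuisance functions are refitted only rarely, so that any error they cause stays constant over long periods. Put $t_j=\lceil\exp(e^{\sqrt j})\rceil$ and $m_j=\lfloor t_j/(j+1)\rfloor$. Block $j\ge1$ consists of the times $t_j\le t<t_{j+1}$. Its \emph{training sample} is the first $m_j$ observations. For $t$ in block $j$, as $t\to\infty$,
\begin{equation}\label{eq:blocks}
j\le\Lambda^2,\qquad m_j/t\to0,\qquad m_j=t^{1-o(1)}.
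\end{equation}

From the training sample, fit any function $f(w,a)\in[0,1]$ and any constant $\hat\psi\in[-1,1]$, and set
\[
X=\hat\psi+\frac Sp\Big\{f(W,1)-f(W,0)-\hat\psi+\frac{2A-1}{g(A\mid W)}(Y-f(W,A))\Big\}.
\]
By A1 and A2, $PX=\Psi(P)$ for every $P\in\cM$, where $P$ integrates over a new observation. Also $|X|\le B_0:=1+(2+1/g_{\min})/p$.

Fit also any function $Z(O)\in\RR^d$, and project it onto the ball of radius $j$. Then $\xi=(X,Z)$ satisfies $|\xi|\le B_j:=B_0+j$.

Our default $Z$ is the one-step version of the R-learner \cite{nie}. Fit $\hat\Pi,\hat Q\in[0,1]$, estimating $\Pi_P$ and $\bar Q_P$, on the first half of the training sample. On the second half, let $\hat I$ be the average of $(S-\hat\Pi)^2\phi\phi^\top$, and let $\hat\beta$ be $\hat I^{-1}$ times the average of $\phi(S-\hat\Pi)(Y-\hat Q)$. Before projection,
\[
Z=\hat\beta+\hat I^{-1}\phi\,(S-\hat\Pi)\{Y-\hat Q-(S-\hat\Pi)\phi^\top\hat\beta\},
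\]
with $Z=0$ if $\hat I$ is singular.

\begin{lemma}\label{lem:nuis}
Let $t\to\infty$ and let $P\to P_0$ in total variation within $\cM$, where $I_{P_0}$ is nonsingular and $P=P_0$ is allowed. Suppose that $\hat\psi-\Psi(P)$ and the $L^2(P(\cdot\mid S=1))$ error of $f$ as an estimator of $Q_P(1,\cdot)$ are $o_P(1)$. Suppose also that, for some $c\in(0,1/4]$,
\[
\|\hat\Pi-\Pi_P\|_{L^2(P)}+\|\hat Q-\bar Q_P\|_{L^2(P)}=O_P(m_j^{-1/4-c}).
\]
Then the default $Z$ satisfies $PZ-\beta_P=o_P(t^{-1/2})$, and the covariance of $\xi$ given the training sample converges in probability to $\Sigma_{P_0}$.
\end{lemma}

If $W$ takes finitely many values, cell means and the corresponding plug-in $\hat\psi$ satisfy these hypotheses along every such sequence, with $c=1/4$. For c\`adl\`ag nuisance functions of bounded sectional variation, the highly adaptive lasso converges at rate $m^{-1/3}$ up to logarithmic factors \cite{bibaut}, which suffices.

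\subsection{A spending schedule for each hypothesized bias}
Let $\pi_k=1/\log(k+2)-1/\log(k+3)$. This sequence decreases, sums to less than one, and satisfies
\begin{equation}\label{eq:pi}
\pi_k\ge\frac1{(k+3)\log^2(k+3)} .
\end{equation}
Let $H_1,H_2,\dots$ be open cones whose intersections with the unit sphere form a base for its topology. For $z\in\RR^d$, define
\[
s_k(z)=\frac{\pi_k}2+\sum_{i\ge1}\frac{\pi_{n_k(z,H_i)}}{2i(i+1)}\,\mathbf 1\{k\text{ is occupied for }(z,H_i)\}.
\]
For fixed $(z,H_i)$, distinct occupied scales have distinct values of $n_k$. Hence $\sum_ks_k(z)\le1$ for every $z$. The first term is an ordinary iterated-logarithm schedule. The second weights each occupied scale by its rank among the occupied scales. Neither involves $\Sigma$.

\subsection{The confidence sequence}
Let $\nu_z=\sum_ks_k(z)\,\mathcal N(0,4^{-k}\mathrm{Id}_{1+d})$. For $t$ in block $j$ and $\theta=(x,z)$ with $|\theta|\le B_j$, put
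\[
K_t(\theta)=\int_{|\lambda|\le1/(4B_j)}\ \prod_{i=m_j+1}^t\big\{1+\lambda^\top(\xi(O_i)-\theta)\big\}\,\nu_z(d\lambda).
\]
Call $\theta$ \emph{retained} if $K_t(\theta)<j(j+1)/\alpha$. Let $C_t$ be the closed convex hull of the first coordinates of the retained points, and let $C_t=[-1,1]$ for $t<t_1$. Being occupied for $(z,H_i)$ is an open condition on $z$. So $K_t$ is Borel and the endpoints of $C_t$ are universally measurable.

To prove validity, condition on the training sample of block $j$. The vector $\mu=P\xi$ is then a constant with first coordinate $\Psi(P)$, and $\nu_{PZ}$ is a fixed measure of mass at most one. Each factor in $K_t(\mu)$ is at least $1/2$ and has mean one. Thus $K_t(\mu)$, $t\ge m_j$, is a nonnegative martingale starting at or below one. By Ville's inequality, it reaches $j(j+1)/\alpha$ with probability at most $\alpha/\{j(j+1)\}$. Summing over $j$ gives the following result.

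\begin{theorem}\label{thm:valid}
For every $\cB$, every $\alpha\in(0,1)$ and all measurable rules for fitting $f$, $\hat\psi$ and $Z$, the sequence $(C_t)$ is valid on $\cM$.
\end{theorem}

\section{Asymptotic Optimality of the Confidence Sequence}\label{sec:theory}
\subsection{Upper bound}
Let $t\to\infty$ with $L\le\sqrt t$. We allow $\alpha$, $P$ and $\cB$ to vary along the sequence, so the conclusions are uniform in them. We use two conditions.

\medskip\noindent{\bf Covariance condition:} The covariance of $\xi$ given the training sample converges in probability to a nonsingular matrix $\Sigma$.

\noindent{\bf Bias class condition:} The distance from $PZ$ to $\cB$ is $o_P(\delta)$.

\medskip
Let $\bar\xi$ be the average of $\xi(O_i)$ over $m_j<i\le t$. The next lemma converts a spending weight into a radius.

\begin{lemma}\label{lem:radius}
Assume the covariance condition and fix $\eta\in(0,1)$. With probability tending to one, the following holds simultaneously for all retained $\theta=(x,z)$, all $k$, and all $c\in[0,2\ell]$. If $\eta\le2^{-k}/\delta\le1/\eta$ and $s_k(z)\ge e^{-c}$, then
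\[
\|\bar\xi-\theta\|^2\le2(L+c+\eta\ell)/t .
\]
\end{lemma}

Write $\psi=\Psi(P)$ and $\mu=P\xi$. By Chebyshev's inequality, $|\bar\xi-\mu|=O_P(t^{-1/2})=o_P(\delta)$. Fix a small $\eta>0$. The statements below hold with probability tending to one, simultaneously for all retained $\theta=(x,z)$. The constants in $O(\cdot)$ depend only on $\Sigma$, except in $O(\log\Lambda)$, where they may also depend on $\eta$.

\emph{Step 1: the ordinary schedule.} Take $k$ with $\delta/2<2^{-k}\le\delta$. Then $k\le\log t$, and (\ref{eq:pi}) gives $s_k(z)\ge e^{-\Lambda-\eta\ell}$. By Lemma \ref{lem:radius},
\begin{equation}\label{eq:global}
\|\mu-\theta\|^2\le2(1+3\eta)\delta^2 .
\end{equation}
In particular $(x-\psi)^2\le2(1+3\eta)V\ell/t$.

Now assume the bias class condition as well. Choose $\beta\in\cB$ with $|\beta-PZ|=o_P(\delta)$, and put $h=\beta-z$. The bound (\ref{eq:global}) also holds for $\|(\psi-x,h)\|^2$, so $|h|=O(\delta)$.

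\emph{Step 2: $|h|\le4\eta\delta$.} The identity in Lemma \ref{lem:dir} gives
\[
|x-\psi|\le|\gamma^\top h|+\sqrt{V_0}\,\|(\psi-x,h)\|\le\sqrt{2V_0\ell/t}+O(\eta)\delta .
\]

\emph{Step 3: $|h|>4\eta\delta$.} Choose $k$ with $2^{-k}<|h|<2^{2-k}$. Then $\eta\le2^{-k}/\delta\le1/\eta$, since $\eta$ is small. Also $k\le\log_4t$, since $\eta\delta\ge t^{-1/2}$ eventually.

By compactness, finitely many of the cones $H_i$, on each of which $V(\cdot)$ oscillates by at most $\eta$, cover $\RR^d\setminus\{0\}$. This cover depends only on $\eta$ and $\Sigma$. Take a member $H_i$ containing $h$, and let $v=\inf_{H_i}V(\cdot)$. Scale $k$ is occupied for $(z,H_i)$, and $n_k(z,H_i)\le N_t(v)\le\log t$. By (\ref{eq:pi}),
\[
s_k(z)\ge\exp\{-\log N_t(v)-O(\log\Lambda)\}\ge\exp\{-\log N_t(v)-\eta\ell\}.
\]
Lemmas \ref{lem:radius} and \ref{lem:dir} now give
\[
(x-\psi)^2\le V(h)\|(\psi-x,h)\|^2\le(v+\eta)\,\frac{2\{L+\log N_t(v)+3\eta\ell\}}t\le\frac{2\cE_t}t+O(\eta)\delta^2 .
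\]

Since $\cE_t/t\ge V_0\delta^2$ and $\eta$ is arbitrary, we have proved the following theorem.

\begin{theorem}\label{thm:upper}
Let $t\to\infty$ with $L\le\sqrt t$, and fix $\varepsilon>0$. Under the covariance condition,
\[
P\Big\{C_t\subset\Psi(P)\pm(1+\varepsilon)\sqrt{2V\ell/t}\Big\}\to1 .
\]
If the bias class condition also holds, then
\[
P\Big\{C_t\subset\Psi(P)\pm(1+\varepsilon)\sqrt{2\cE_t(\cB)/t}\Big\}\to1 .
\]
Both conditions hold, with $\Sigma=\Sigma_{P_0}$, under the hypotheses of Lemma \ref{lem:nuis} if $P_0$ is nondegenerate and $\beta_P\in\cB$.
\end{theorem}

Here $\psi\pm r$ denotes the interval $[\psi-r,\psi+r]$. Consider the level-$\alpha$ test that stops when $0\notin C_t$. Under both conditions, it detects any effect larger than $(1+\varepsilon)\sqrt{2\cE_t/t}$ by time $t$, with probability tending to one.

\subsection{Lower bound}
Fix a nondegenerate $P_0\in\cM$ in the span. Put $\Sigma=\Sigma_{P_0}$ and $\theta_0=(\psi_0,\beta_0)=(\Psi(P_0),\beta_{P_0})$.

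\begin{lemma}\label{lem:sub}
There are distributions $P_\theta\in\cM$, for $\theta$ near $\theta_0$, with $(\Psi(P_\theta),\beta_{P_\theta})=\theta$ and $P_\theta\to P_0$ in total variation as $\theta\to\theta_0$. As $\theta,\theta'\to\theta_0$, the variable $\log(dP_\theta/dP_{\theta'})$ has, under $P_\theta$, mean $(1+o(1))\|\theta-\theta'\|^2/2$ and variance $O(\|\theta-\theta'\|^2)$.
\end{lemma}

Let a horizon $T\to\infty$, with $L\le T^{1/6}$. In this subsection $\Lambda$, $\ell$, $N(v)$ and $\cE$ are evaluated at $T$. Let $\cB=\cB_T$ satisfy $\sup_{\beta\in\cB}|\beta-\beta_0|\to0$, at any speed. Let $R$ be a stopping time, which may depend on $T$, such that
\begin{equation}\label{eq:level}
P(R<\infty)\le\alpha\qquad\text{for every }P\in\cM\text{ with }\Psi(P)=\psi_0 .
\end{equation}
Fix $\varepsilon\in(0,1)$. Constants may now depend on $\varepsilon$ and $P_0$, and $T$ is taken large.

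\emph{Step 1: one null and many alternatives.} Call scale $k$ \emph{usable} if $\ell^3\le4^k\le T/\ell^2$. The number of usable scales is at least a constant times $\log T$, and only $O(\log\ell)$ of the scales $k\le\log_4T$ are not usable. We claim that there are $z\in\RR^d$, $v\in[V_0,V]$, a set of $q\ge1$ usable scales, and a vector $(a_k,h_k)$ for each of these scales, such that
\begin{equation}\label{eq:config}
z+h_k\in\cB,\qquad |a_k|\asymp2^{-k},\qquad \|(a_k,h_k)\|^2\le a_k^2/v,\qquad v(L+\log q)\ge(1-\varepsilon/2)\cE .
\end{equation}

If $V_0\ell\ge(1-\varepsilon/4)\cE$, take $z\in\cB$, $v=V_0$ and all usable scales, with $a_k=2^{-k}$ and $h_k=0$.

Otherwise, choose $v$ with $v(L+\log N(v))\ge(1-\varepsilon/8)\cE$. Since $\log N(v)\le\Lambda$, this forces $v\ge(1+\varepsilon/8)V_0$. There are two cases.
\begin{itemize}
\item If $N(v)\ge\ell$, let $z$ attain the maximum defining $N(v)$, and keep its usable occupied scales. There are $q\ge N(v)/2$ of them. For each, take $h_k=\beta-z$ with $\beta$ a point that occupies the scale, and $a_k=a(h_k)$.
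\item If $N(v)<\ell$, then $VL\ge v(L+\log N(v))-V\log\ell$. Replace $v$ by $V$ and take a single usable scale $k$. Choose $h_k$ with $V(h_k)=V$ and $|h_k|=2^{1-k}$. Put $a_k=a(h_k)$ and $z=\beta-h_k$ for any $\beta\in\cB$.
\end{itemize}
In both cases (\ref{eq:config}) follows from Lemma \ref{lem:dir} and $\cE\ge V_0\ell$.

Let $P'$ be the member of the family in Lemma \ref{lem:sub} at $(\psi_0,z)$, and let $P_k$ be the member at $(\psi_0+a_k,z+h_k)$. These parameters tend to $\theta_0$ uniformly in $k$. Put
\[
G=L+\log q,\qquad T_k=\big\lceil2(1-\varepsilon/2)\,vG/a_k^2\big\rceil .
\]
By (\ref{eq:config}), $G\asymp\ell$ and $T_k\asymp\ell\,4^k$. Hence $\ell^3\le T_k\le T$, and
\begin{equation}\label{eq:sep}
|a_k|\ge(1-\varepsilon/2)\sqrt{2\cE/T_k},\qquad T_k\|(a_k,h_k)\|^2/2\le(1-\varepsilon/2)G+o(1).
\end{equation}

\emph{Step 2: some interval receives little error probability.} Let $F_k=\{T_k/\ell^2<R\le T_k\}$. Since $T_k\asymp\ell\,4^k$, each outcome belongs to $O(\log\ell)$ of these events. Applying (\ref{eq:level}) to $P'$, we find a $k$ with
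\[
P'(F_k)\le O(\log\ell)\,\alpha/q=O(\log\ell)\,e^{-G}.
\]

\emph{Step 3: change of measure.} By Lemma \ref{lem:sub} and (\ref{eq:sep}), the log-likelihood ratio of $P_k$ to $P'$ for $T_k$ observations has, under $P_k$, mean at most $(1-\varepsilon/2+o(1))G$ and variance $O(\ell)$. It therefore exceeds $(1-\varepsilon/4)G$ with probability $O(1/\ell)$. Consequently,
\[
P_k(F_k)\le e^{(1-\varepsilon/4)G}P'(F_k)+O(1/\ell)\to0 .
\]
For the first $\lfloor T_k/\ell^2\rfloor$ observations, the Kullback--Leibler divergence is $O(1/\ell)$. By Pinsker's inequality,
\[
P_k(R\le T_k/\ell^2)\le P'(R\le T_k/\ell^2)+o(1)\le\alpha+o(1).
\]

Thus $P_k(R\le T_k)\le\alpha+o(1)$. For a valid confidence sequence, the first time at which it excludes $\psi_0$ satisfies (\ref{eq:level}). Together with (\ref{eq:sep}), this proves the following theorem.

\begin{theorem}\label{thm:lower}
Let $P_0\in\cM$ be nondegenerate and in the span. Let $T\to\infty$ with $L\le T^{1/6}$, and let $\cB_T$ be any nonempty sets shrinking to $\beta_{P_0}$. Fix $\varepsilon\in(0,1)$ and put $r_t=\sqrt{2\cE_T(\cB_T)/t}$.

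\noindent{\bf Tests:} For any stopping times satisfying (\ref{eq:level}), there are times $t\in[\ell^3,T]$ and distributions $P\to P_0$ in $\cM$, with $\beta_P\in\cB_T$, such that
\[
|\Psi(P)-\psi_0|>(1-\varepsilon)r_t\qquad\text{and}\qquad P(R\le t)\le\alpha+o(1).
\]
{\bf Confidence sequences:} For any valid sequences $(C'_t)$, there are such $t$ and $P$ with
\[
P\{C'_t\subset\Psi(P)\pm(1-\varepsilon)r_t\}\le\alpha+o(1).
\]
\end{theorem}

Since $\cE_t\le\cE_T$, Theorem \ref{thm:upper} gives containment in $\Psi(P)\pm(1+\varepsilon)r_t$, with probability tending to one, along every such sequence $(t,P)$ on which the hypotheses of Lemma \ref{lem:nuis} hold. For finitely valued $W$ this is every such sequence. In that case $r_t$ is the local minimax radius to first order, with no condition on nuisance estimation.

\section{Consequences for Particular Bias Classes and for A-TMLE}\label{sec:classes}
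\subsection{When is there any gain?}
\begin{corollary}
Fix $\alpha$ and suppose that $V_0<V$. Then $\limsup_T\cE_T/(V\log\log T)<1$ if and only if there is $\varepsilon>0$ such that $N_T(V-\varepsilon)\le(\log T)^{1-\varepsilon}$ for all large $T$.
\end{corollary}
\begin{proof}
If the count is so bounded, then $\cE_T\le\max\{V-\varepsilon,(1-\varepsilon)V\}\Lambda+O(1)$. Conversely, suppose that $\cE_T\le(V-2\eta)\Lambda$ for some $\eta>0$ and all large $T$. Then $\log N_T(V-\eta)\le(1-\eta/V)\Lambda$. Take $\varepsilon=\min(\eta,\eta/V)$ and use that $N_T(v)$ is nonincreasing in $v$.
\end{proof}

A first-order gain therefore requires the class to avoid the most harmful direction at almost all scales, as seen from every point. The next lemma evaluates the bound. Let $h_*$ be a unit vector with $V(h_*)=V$.

\begin{lemma}\label{lem:ex}
Fix $\Sigma$ and let $t\to\infty$. The following hold up to $o(\ell)$.
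\begin{itemize}
\item[(a)] If $\cB=\beta_0+\cT$ for a subspace $\cT$, then $\cE_t=\max\{V_\cT\ell,\ VL\}$. Here $V_\cT=\max_{h\in\cT\setminus\{0\}}V(h)$, and $V_{\{0\}}=V_0$.
\item[(b)] For a union of a fixed finite number of classes, $\cE_t$ is the largest of their bounds.
\item[(c)] If $\beta_0$ is a Lebesgue density point of a fixed measurable set $\cB$, then $\cE_t=V\ell$.
\item[(d)] The largest bound among classes with $M=M_t$ points is $\max\{V_0\ell,\ V(L+\min(\log M,\Lambda))\}$.
\item[(e)] If $0<\kappa\le1$ and $\cB=\{\beta_0+h_*\sum_{i\ge1}e_i4^{-\lceil i^{1/\kappa}\rceil}:e_i\in\{0,1\}\}$, then $\cE_t=\max\{V_0\ell,\ V(L+\kappa\Lambda)\}$.
\end{itemize}
The values in (a), (c), (d) and (e) are unchanged if the classes are restricted to $\{|\beta-\beta_0|\le1/\ell\}$, so Theorem \ref{thm:lower} applies to them.
\end{lemma}

Parts (a) and (b) cover sparse coefficient vectors, with no condition on the sizes of the nonzero coefficients. Part (d) shows that a list of about $\log t$ candidate biases can already remove the whole gain. Part (e) shows that the gain is not confined to countable collections of smooth models. For fixed $\alpha$, every constant between $V_0$ and $V$ is the optimal constant of some uncountable class.

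As an illustration of (a), suppose that $S$, $W$ and $A$ are independent and $g=1/2$. Let the treatment effect be constant and the conditional variance of $Y$ be $\sigma^2$. Let the bias be a common shift of unknown size. Take $\phi=(1,2A-1)$, and let $\cT$ be the first coordinate axis. Then $V=4\sigma^2/p$ and $V_\cT=4\sigma^2$. With three external patients per trial patient, the bound is $4\sigma^2\max\{L+\Lambda,4L\}$ in place of $16\sigma^2(L+\Lambda)$. To first order, monitoring is then free as long as $\Lambda\le3L$.

\subsection{Several classes at once, and learned working models}
No single class has to be chosen. Take countably many pairs of a fitting rule and a class, possibly with different dictionaries. Run the $i$th at level $\alpha/\{i(i+1)\}$ and intersect the results. The intersection is valid. For each fixed $i$, $L$ changes by a constant, so Theorem \ref{thm:upper} holds for all pairs simultaneously. Any trial-only confidence sequence may be included as the first member. The result is then never longer than that sequence at level $\alpha/2$.

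The working model can also be learned by an arbitrary algorithm. Fit an A-TMLE for $\Psi$ on the training sample, with working parameter $\Psi_w$, fitted distribution $\hat P$ and influence function $D_{w,\hat P}$. Put $U=\Psi_w(\hat P)+D_{w,\hat P}$. The error $PU-\Psi(P)$ is the sum of the model approximation error and the second-order remainder, which are the two terms that \cite{atmle} needs to be $o_P(n^{-1/2})$.

\begin{corollary}
Take $d=1$, $Z=U-X$ and $\cB=\{0\}$. The resulting sequence is valid on $\cM$, however the working model is chosen. Suppose that, at a given $P$:
\begin{itemize}
\item $U$ is bounded by a constant with probability tending to one;
\item $PU-\Psi(P)=O_P(m_j^{-1/2-c})$ for some $c>0$;
\item the conditional covariance of $(X,U)$ converges in probability to a nonsingular matrix with diagonal $(V,V_w)$.
\end{itemize}
Then, for $L\le\sqrt t$ and every $\varepsilon>0$, with probability tending to one,
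\[
C_t\subset\Psi(P)\pm(1+\varepsilon)\sqrt{2\max\{\min(V,V_w)\,\ell,\ VL\}/t}.
\]
\end{corollary}
\begin{proof}
Validity is Theorem \ref{thm:valid}. With probability tending to one the projection of $Z$ is inactive, and then $PZ=o_P(t^{-1/2})$ by (\ref{eq:blocks}). We have $N_t(v)\le2$. Moreover $V_0$ is the smallest limiting variance of $X+aZ$ over $a\in\RR$, so $V_0\le\min(V,V_w)$. Apply Theorem \ref{thm:upper}.
\end{proof}

The approximation conditions of A-TMLE, strengthened by a polynomial margin, thus affect only the length of the interval. Coverage holds whether or not they are true.

\section{Discussion}\label{sec:discussion}
Under continuous monitoring, borrowing from arbitrarily biased data is compatible with uniform error control, and (\ref{eq:bound}) quantifies the gain. The bound depends on the class only through its scale count. At a distribution in the span, $\Sigma_P$ depends on the external outcomes only through their conditional variance. So neither ingredient involves the size of the bias.

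The results have several limitations. The radius statements are first order in $L+\Lambda$ and hold in probability. At usual trial sizes $\Lambda$ is about two, and the terms we neglect can be larger than that. We have not tuned the construction, and we do not claim that it beats existing group sequential designs at those sizes. Computing $C_t$ also requires an optimization over $z$, which may be difficult for a complicated class.

The matching bounds concern classes defined through a finite-dimensional projection of the bias. For infinite-dimensional oracle models we prove only the upper bound for A-TMLE. The lower bound is minimax, so a procedure may do better at particular distributions or times.

Validity requires the external distribution to be constant over time. This can be enforced by drawing external records at random, with replacement, from a frozen database. Finally, Theorems \ref{thm:valid} and \ref{thm:upper} use $X$ only through its boundedness, its exact unbiasedness and the covariance condition. The same construction therefore applies to the pooled-population effect of \cite{atmle} when $P(S=1\mid W)$ is known and bounded away from zero. We do not treat that target with an unknown enrollment probability.

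\section*{Appendix A: Proofs of Lemmas}
\begin{proof}[Proof of Lemma \ref{lem:dir}]
The identity is the block inversion formula. Write $w=h^\top\Sigma_{22}^{-1}h$ and $b=\gamma^\top h$. Applying Cauchy--Schwarz to $a=(a-b)+b$ gives
\[
a^2\le(V_0+b^2/w)\{(a-b)^2/V_0+w\}=V(h)\|(a,h)\|^2 .
\]
For $b\neq0$, equality holds at $a(h)=V(h)w/b$. The maximum of $b^2/w$ over $h$ is $\gamma^\top\Sigma_{22}\gamma=V-V_0$. If $V(h)\ge V_0+\eta$, then $\eta w\le b^2\le(V-V_0)w$. Hence $|a(h)|\asymp\sqrt w\asymp|h|$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:nuis}]
Put $e_1=\hat\Pi-\Pi_P$ and $e_2=\hat Q-\bar Q_P$. For a new observation,
\begin{align*}
E_P[(S-\hat\Pi)(Y-\hat Q)\mid W,A]&=\mathrm{Cov}_P(S,Y\mid W,A)+e_1e_2,\\
E_P[(S-\hat\Pi)^2\mid W,A]&=\Pi_P(1-\Pi_P)+e_1^2 .
\end{align*}
Therefore, before projection and for any values of $\hat\beta$ and invertible $\hat I$,
\begin{equation}\label{eq:rem}
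PZ-\beta_P=(\mathrm{Id}-\hat I^{-1}I_P)(\hat\beta-\beta_P)+\hat I^{-1}P\big[\phi\,(e_1e_2-e_1^2\phi^\top\hat\beta)\big].
\end{equation}
Conditional means of bounded variables are continuous in $L^2$ under convergence in total variation. So $\Pi_P$, $\bar Q_P$, $Q_P$, $I_P$, $\beta_P$ and $\Psi(P)$ converge to their values at $P_0$.

Condition on the first half of the training sample. The two conditional expectations above and Chebyshev's inequality show that $\hat I-I_P$ and $\hat\beta-\beta_P$ are $O_P(m_j^{-1/2})$. Thus $Z$ is bounded by a constant with probability tending to one, and the projection is then inactive. By (\ref{eq:rem}), $PZ-\beta_P=O_P(m_j^{-1/2-2c})$, which is $o_P(t^{-1/2})$ by (\ref{eq:blocks}).

Finally, $\xi-(\Psi(P_0),\beta_{P_0})-D_{P_0}$ tends to zero in $L^2(P)$, in probability. Since $D_{P_0}$ is bounded, the covariances converge.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:radius}]
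By (\ref{eq:blocks}) and $L\le\sqrt t$, we have $B_j\delta\to0$ and $B_j^2/\sqrt t\to0$. Hence the empirical covariance $\hat\Sigma$ of $\xi(O_i)$, $m_j<i\le t$, converges in probability to $\Sigma$. We work on an event of probability tending to one on which $\hat\Sigma-\Sigma=o(1)$. The rest of the argument is deterministic, and its error terms are uniform in $\theta$, $k$ and $c$.

Put $\Delta=\bar\xi-\theta$ and define $a>0$ by $a^2=2(L+c+\eta\ell)/\ell\in[2\eta,8]$. Suppose that $\|\Delta\|>a\delta$. We show that $\theta$ is not retained. Let
\[
\lambda_*=a\delta\,\Sigma^{-1}\Delta/\|\Delta\|,
\]
and consider $\lambda$ with $|\lambda-\lambda_*|\le\zeta\delta$, where $\zeta>0$ is small. With $C$ depending only on $\Sigma$,
\[
\lambda^\top\Delta\ge(a-C\zeta)\delta\|\Delta\|\ge(a-C\zeta)a\delta^2>0,\qquad
\lambda^\top\hat\Sigma\lambda\le(a^2+C\zeta+o(1))\delta^2 .
\]
Since $|\lambda|=O(\delta)$, eventually $|\lambda|\le1/(4B_j)$. The numbers $y_i=\lambda^\top(\xi(O_i)-\theta)$ are uniformly $o(1)$. Their average is $\lambda^\top\Delta$, and their mean square is $\lambda^\top\hat\Sigma\lambda+(\lambda^\top\Delta)^2$.

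For $|y|\le1/2$ we have $\log(1+y)\ge y-(1+2|y|)y^2/2$. Hence
\begin{align*}
\sum_{i=m_j+1}^t\log(1+y_i)&\ge(t-m_j)\Big\{(1-o(1))\lambda^\top\Delta-\tfrac12(1+o(1))\lambda^\top\hat\Sigma\lambda\Big\}\\
&\ge\ell\,\{a^2/2-O(\zeta)-o(1)\}\ \ge\ L+c+\eta\ell/2,
\end{align*}
if $\zeta$ is small enough in terms of $\eta$ and $\Sigma$, and $t$ is large.

After multiplication by $2^k$, the ball of such $\lambda$ has center of norm $O(1/\eta)$ and radius at least $\zeta\eta$. Its mass under $\mathcal N(0,4^{-k}\mathrm{Id})$ is therefore at least a constant $c_0>0$. It follows that
\[
K_t(\theta)\ge c_0\,s_k(z)\,e^{L+c+\eta\ell/2}\ge c_0e^{\eta\ell/2}/\alpha .
\]
Since $j\le\Lambda^2$, this eventually exceeds $j(j+1)/\alpha$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sub}]
The vector $D=D_{P_0}$ is bounded and has mean zero. For small $u\in\RR^{1+d}$, let $dP^u=(1+u^\top D)\,dP_0$. Because $P_0$ is in the span, $E_0[D_\beta\mid S,W,A]=0$. Also $E_0[D_\Psi\mid S,W,A]$ does not depend on $A$, and $E_0[D_\Psi\mid S]=0$. So A1 and A2 are preserved, and $P^u\in\cM$.

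Under $P^u$, the functions $\Pi$ and $\bar Q$ are ratios of affine functions of $u$, with bounded coefficients and denominators at least $1/2$. Hence $u\mapsto\beta_{P^u}$ is smooth near zero.

The variable $\psi_0+D_\Psi$ is of the form $X$, so $P^u(\psi_0+D_\Psi)=\Psi(P^u)$. Apply (\ref{eq:rem}) at $P^u$, with the nuisance values of $P_0$ in place of the estimates. This gives $P^u(\beta_0+D_\beta)=\beta_{P^u}+O(|u|^2)$. Since $P^uD=\Sigma u$, we obtain
\[
(\Psi(P^u),\beta_{P^u})=\theta_0+\Sigma u+O(|u|^2).
\]
The inverse function theorem gives a smooth local inverse $u(\theta)$ with derivative $\Sigma^{-1}$ at $\theta_0$. Put $P_\theta=P^{u(\theta)}$.

Let
\[
y=\frac{dP_\theta}{dP_{\theta'}}-1=\frac{\{u(\theta)-u(\theta')\}^\top D}{1+u(\theta')^\top D}.
\]
Then $\sup|y|=O(\|\theta-\theta'\|)$, $P_{\theta'}y=0$ and $P_{\theta'}y^2=(1+o(1))\|\theta-\theta'\|^2$. The mean of $\log(1+y)$ under $P_\theta$ is
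\[
P_{\theta'}\{(1+y)\log(1+y)\}=(1+o(1))P_{\theta'}y^2/2 ,
\]
and its variance is $O(\sup y^2)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:ex}]
Recall that $\cE_t\ge\max\{V_0\ell,VL\}$ always holds.

(a) If $\cT=\{0\}$, then $N_t(v)\le2$. Otherwise, take $z=\beta_0$ and a direction in $\cT$ attaining $V_\cT$. Every scale is occupied, so $N_t(V_\cT)=\lfloor\log_4t\rfloor$.

For the reverse bound, fix $\eta>0$ and let $z$ be at distance $\rho$ from $\cB$. The component of $\beta-z$ orthogonal to $\cT$ has length $\rho$. By uniform continuity of $V(\cdot)$ on the sphere, there is $C_\eta$ such that $V(\beta-z)\le V_\cT+\eta$ whenever $|\beta-z|\ge C_\eta\rho$. Directions with larger variance thus occur only at distances between $\rho$ and $C_\eta\rho$. So $N_t(v)$ is bounded uniformly over $v>V_\cT+\eta$. Let $\eta\to0$.

(b) The count for a union lies between the largest of the counts and their sum.

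(c) For $\eta>0$, the cone $\{V(h)>V-\eta\}$ fills a fixed fraction of each annulus. At a density point it therefore meets $\cB-\beta_0$ at every sufficiently fine scale. So $N_t(V-\eta)\ge\log_4t-O(1)$. If $V=V_0$, the claim is immediate.

(d) Each point occupies at most two scales, so $N_t(v)\le\min(2M,\log t)$. For the reverse bound, take $z=\beta_0$ and the points $\beta_0+2^{-k}h_*$ for $M$ consecutive values of $k$ starting at $\lceil\log_2\ell\rceil$. Then $N_t(V)\ge\min\{M,\log_4t-O(\log\ell)\}$.

(e) The integers $k_i=\lceil i^{1/\kappa}\rceil$ are strictly increasing. The points $\beta_0+4^{-k_i}h_*$, seen from $z=\beta_0$, show that $N_t(V)$ is at least a constant times $(\log t)^\kappa$.

Conversely, two points of $\cB$ whose digits first differ at $i$ are at a distance between $\frac23\,4^{-k_i}$ and $\frac43\,4^{-k_i}$. Given $z$, let $\beta'$ be a nearest point of the compact set $\cB$, at distance $\rho$. Points $\beta$ with $|\beta-z|<2\rho$ occupy a bounded number of scales. For all other $\beta\ne z$, the ratio $|\beta-\beta'|/|\beta-z|$ lies in $[1/2,3/2]$. So each $i$ accounts for a bounded number of scales, and $N_t(V_0)=O((\log t)^\kappa)$.

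Finally, all the lower bounds on counts above were obtained from $z=\beta_0$. Restricting to $|\beta-\beta_0|\le1/\ell$ removes $O(\log\ell)$ of those scales. Since $N_t(v)\ge1$ in any case, this changes the logarithm of the count by $o(\ell)$. The same remark handles the $O(\log\ell)$ term in (d).
\end{proof}

\end{document}
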